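\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rtv}{R_{\mathrm{TV}}}
\newcommand{\Rp}{R_{\mathrm{pdf}}}
\newcommand{\Rb}{R_{\mathrm{bin}}}
\newcommand{\Rd}{R_{\mathrm{ddf}}}

\begin{document}

\title{The Gain From Binning Over Single-Letter Partial Decode-Forward For A Network With $N$ Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We examine the partial decode-forward scheme of Tang and Vu for a discrete memoryless network with $N$ relays, in which private codewords are superimposed independently on common ones. We first show that the compact rate expression published for this scheme can exceed capacity for every $N\ge2$. We give the corrected single-letter rate and prove that the worst-case overstatement is a factor of exactly $4/3$. We then bound how much the corrected rate can grow when the private codewords are correlated by Marton binning. On every network the gain is at most a factor $(4+o(1))\ln N$. The same factor bounds distributed decode-forward with independent relay inputs if the relays do not hear one another. It bounds the capacity if, in addition, the relay outputs are deterministic and the links into the destination are orthogonal or finite-field linear. The order $\ln N$ is exact in all three cases: a threshold network has capacity $\ln(N+1)$, while its single-letter rate stays below $10$ nats. The main step is to show that, for $N$-receiver broadcast channels, the worst-case ratio of Marton's sum rate to the sum rate with independent auxiliaries is $\Theta(\log N)$.
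\end{abstract}

%----------------------------------------------------
\section{Introduction}
Partial decode-forward goes back to the work of Cover and El Gamal \cite{CE} on the three-node relay channel. In \cite{XK}, Xie and Kumar extend full decode-forward to many relays. In \cite{TV}, Tang and Vu add rate splitting to this extension. Every relay decodes one common part and its own private part, and the private codewords are independent given the common ones. They state a compact rate expression for an arbitrary network with $N$ relays.

Later work has taken two directions. For Gaussian two-hop networks, Chern and \"Ozg\"ur \cite{CO} and Li and Kim \cite{LK} show that forms of partial decode-forward come within an additive $O(\log N)$ bits of capacity. For general networks, Lim, Kim and Kim \cite{LKK} introduce distributed decode-forward, in which the source correlates the codewords intended for different relays by binning. In broadcast terms, this is the step from the independent auxiliaries of Cover \cite{Cov} and van der Meulen \cite{vdM} to the correlated auxiliaries of Marton \cite{Mar}.

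However, the factor that this step can gain has, to our knowledge, not been determined. Serving only the best receiver shows that for $N$ receivers it is at most $N$. In \cite{LE}, Li and El Gamal convert correlated auxiliaries into independent ones by their strong functional representation lemma, and Li \cite{Li} finds the asymptotically optimal constant in that lemma. These conversions lose an additive amount at each receiver. They give no guarantee when each of many receivers carries a small rate.

In this paper, we obtain three results for finite-alphabet networks.
\begin{itemize}
\item The expression in \cite[Theorem 1]{TV} is not a capacity lower bound for any $N\ge2$. We derive the correct single-letter rate $\Rp$. The published expression exceeds $\Rp$, and capacity, by a worst-case factor of exactly $4/3$ (Theorem \ref{thm:rate}).
\item On every $N$-receiver broadcast channel, Marton's private-message sum rate is at most $4(1+\ln N)$ times the sum rate with independent auxiliaries (Theorem \ref{thm:bc}). On every relay network, adding binning to the single-letter scheme gains at most a factor $(4+o(1))\ln N$ (Theorem \ref{thm:net}). For special networks without links between relays, this factor also bounds distributed decode-forward with independent relay inputs, and the capacity (Corollary \ref{cor:special}).
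\item A many-receiver version of Blackwell's channel \cite{Gel} attains the order $\ln N$ in all of these comparisons (Theorem \ref{thm:thr}).
\end{itemize}

Several tools are borrowed. We use the exponential race of \cite{LE}, and compare two races in the spirit of the Poisson matching lemma \cite{LA}. The new ingredient is a bound for this race with no additive loss (Lemma \ref{lem:race}). Conditioning on a random subset of variables is the pinning idea of \cite{Mon,RT}. The converse in our counterexample follows the method of Kang, Liu and Chong \cite{KLC} and of Saeedi Bidokhti and Kramer \cite{SK} for two-relay diamond networks, where bounds on $2R$ also appear.

%----------------------------------------------------
\section{Preliminaries}
\subsection{Discrete Memoryless Relay Networks}
The network has source $0$, relays $1,\dots,N$ and destination $N+1$. Its law is $p(y_1,\dots,y_N,y\,|\,x_0,\dots,x_N)$, where $Y$ is the output at the destination. Each relay input is a function of that relay's past outputs. Codes and the capacity $C$ are as in \cite{EK}. All channel and auxiliary alphabets are finite, and there are no cost constraints. Information is measured in nats.

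\subsection{Definitions and Notation}
\begin{itemize}
\item Let $T=[1:N]$. For $A\subseteq T$, write $A^c=T\setminus A$, $X_A=(X_k)_{k\in A}$ and, for a real vector $v$, $v(A)=\sum_{k\in A}v_k$. Also $X_i^j=(X_i,\dots,X_j)$.
\item Let $h_N=\sum_{i=1}^N1/i$ and $\kappa_N=(1+2\sqrt{h_N})^2+2=(4+o(1))\ln N$.
\item Write $W=W_0^N$. For the nominal relay order, the scheme of \cite{TV} uses distributions
\begin{equation}\label{eq:law}
p(w_0^N)\Big[\prod_{k\in T}p(x_k|w_k^N)\,p(u_k|w_0^N,x_k)\Big]p(x_0|w_0^N,u_T,x_T).
\end{equation}
Every supremum over such distributions also ranges over the relay orders. Proofs are written for the nominal order.
\item For a given distribution, define
\begin{align*}
a_k&=I(U_k;Y_k|W,X_k), & b_k&=I(W_0^{k-1};Y_k|X_k,W_k^N),\\
g(A)&=I(X_0,X_{A^c};Y|W,X_A,U_A), & J&=I(X_0^N;Y).
\end{align*}
Since $g(A)=H(Y|W,X_A,U_A)-H(Y|X_0^N)$, the function $g$ is nonincreasing in $A$, and $g(\emptyset)\le J$.
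\item With $A$ in place of the set $S^c$ of \cite{TV}, the expression in \cite[Theorem 1]{TV} is
\begin{equation}\label{eq:tv}
\Rtv=\sup_p\min\Big\{J,\ \min_{\emptyset\ne A\subseteq T}\big[g(A)+a(A)+\min_{k\in A}b_k\big]\Big\}.
\end{equation}
\end{itemize}

We use one standard fact about polymatroids \cite{Edm}. If $Z_1,\dots,Z_N$ are conditionally independent given $W$, then $f(S)=I(Z_S;Y|W,Z_{S^c})$ is nondecreasing and submodular, with $f(\emptyset)=0$. For every such $f$ and every vector $c\ge0$,
\begin{equation}\label{eq:poly}
\max\{v(T):0\le v\le c,\ v(S)\le f(S)\text{ for all }S\}=\min_{A\subseteq T}[c(A)+f(A^c)].
\end{equation}

%----------------------------------------------------
\section{The Rate of the Partial Decode-Forward Scheme}
Let $R_0$ be the rate of the common part, $R_k$ the rate of the part private to relay $k$, and $R_{N+1}$ the rate of the part that only the destination decodes. The decoding conditions stated in \cite{TV} are
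\begin{align}
R_k&\le a_k, & R_0+R_k&\le a_k+b_k &&(k\in T),\label{eq:relay}\\
\sum_{i=0}^{N+1}R_i&\le J, & R_{N+1}+\sum_{k\in A^c}R_k&\le g(A) &&(A\subseteq T).\label{eq:dest}
\end{align}
These conditions do suffice. Appendices \ref{app:relay} and \ref{app:dest} verify this, using backward decoding at the destination. They do not, however, yield \eqref{eq:tv}. For $i\ne j$ they imply the further bound $2R\le g(\emptyset)+g(T)+a(T)+b_i+b_j$ on the total rate $R$. In \cite{TV} the corresponding bound is written with $2a(T)$ and is then discarded as redundant.

To state the correct rate, let $r_{\max}=\min_k(a_k+b_k)$ and
\[
c_k(r)=\min\{a_k,\ a_k+b_k-r\},\qquad \phi_A(r)=r+g(A)+\sum_{k\in A}c_k(r).
\]

\begin{thm}\label{thm:rate}
For every discrete memoryless network with $N$ relays,
\begin{equation}\label{eq:pdf}
C\ \ge\ \Rp:=\sup_p\min\Big\{J,\ \max_{0\le r\le r_{\max}}\ \min_{A\subseteq T}\phi_A(r)\Big\},
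\end{equation}
where $p$ has the form \eqref{eq:law}. Moreover,
\begin{equation}\label{eq:43}
\Rp\le\Rtv\le\tfrac43\Rp .
\end{equation}
For every $N\ge2$ and every integer $q\ge2$, there is a deterministic network with $\Rtv\ge2\ln q$ and $C\le\frac32\ln q+\ln2$. Hence $\Rtv>C$ for $q\ge5$, and the supremum of $\Rtv/C$ over networks with $N\ge2$ relays is $4/3$.
\end{thm}

\begin{proof}
\subsection{Combination Process}
Fix $p$ and $R_0=r$. The conditions \eqref{eq:relay} have a nonnegative solution exactly when $r\le r_{\max}$, and they then read $R_k\le c_k(r)$. Together with \eqref{eq:dest}, they give $R\le\phi_A(r)$ for every $A$.

Conversely, $g(A)=g(T)+f(A^c)$, where $f(S)=I(X_S,U_S;Y|W,X_{S^c},U_{S^c})$. The pairs $(X_k,U_k)$ are conditionally independent given $W$. Taking $R_{N+1}=g(T)$ and applying \eqref{eq:poly} therefore gives the total rate $\min_A\phi_A(r)$. If this exceeds $J$, we scale all rates down. Thus $\Rp$ is exactly the supremum of the total rates allowed by \eqref{eq:relay} and \eqref{eq:dest}, and \eqref{eq:pdf} follows.

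\subsection{Comparison of the Two Rates}
For $k\in A$ we have $\phi_A(r)\le g(A)+a(A)+b_k$, so $\Rp\le\Rtv$.

For the other inequality, fix $p$. Let $G$ be the minimum over nonempty $A$ in \eqref{eq:tv}, and let $P=\min_{A\subseteq T}[g(A)+a(A)]$. It suffices to find $r\in[0,r_{\max}]$ with $\phi_A(r)\ge3G/4$ for all $A$. If $P\ge3G/4$, take $r=0$.

Otherwise take $r=3G/4-P$. Adjoining any relay $k$ to a set that attains $P$ shows that $G\le P+a_k+b_k$. Hence
\[
a_k+b_k-r\ge G/4\qquad(k\in T).
\]
In particular $r\le r_{\max}$, and every $c_k(r)$ is nonnegative. Call relay $k$ \emph{weak} if $b_k<r$. A weak relay has $c_k(r)=a_k+b_k-r\ge G/4$, and any other relay has $c_k(r)=a_k$. There are four cases.
\begin{itemize}
\item If $A$ has no weak relay, then $\phi_A(r)\ge r+P=3G/4$.
\item If $A$ has one weak relay $i$, then $\phi_A(r)=g(A)+a(A)+b_i\ge G$.
\item If $A$ has two weak relays $i,j$, then $\phi_A(r)\ge r+G/2$. Also $\phi_A(r)=g(A)+a(A)+b_i+b_j-r\ge G-r$. The average of these two bounds is $3G/4$.
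\item If $A$ has three or more weak relays, their terms alone add up to at least $3G/4$.
\end{itemize}
This proves \eqref{eq:43}.

\subsection{A Network Where the Compact Expression Exceeds Capacity}
The source input lies in $\mathbb Z_q^N$, and relay $k$ receives its $k$th coordinate. Relays $1$ and $2$ have inputs $X_k=(X_k',X_k'')\in\mathbb Z_q^2$. Any other relays have constant inputs. The destination receives $Y=(Y',Y'')$, where
\[
Y'=X_1'+X_2',\qquad Y''=\begin{cases}X_1''&\text{if }X_1''=X_2'',\\ \text{erasure}&\text{otherwise.}\end{cases}
\]

Let $W_N,X_1',X_2',U_1,\dots,U_N$ be independent and uniform on $\mathbb Z_q$. Set $X_1''=X_2''=W_N$ and $X_0=U_T$, and let the other $W_k$ be constant. This distribution has the form \eqref{eq:law}. It gives $J=2\ln q$, and $a_k=g(\{k\})=\ln q$ for every $k$. Hence $\Rtv\ge2\ln q$.

Now consider a sequence of length-$n$ codes of rate $R$ with vanishing error probability. Put $\Gamma=I(X_1^n;X_2^n)$, where the superscript now denotes time. The sequence $X_k^n$ is a function of $Y_k^n$, so its entropy is at most $n\ln q$. By Fano's inequality,
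\[
nR-o(n)\le H(Y^n)\le H(X_1^n,X_2^n)\le2n\ln q-\Gamma .
\]
Given either $X_1^n$ or $X_2^n$, the sequence $(Y'')^n$ is determined by its erasure pattern. Therefore
\[
H((Y'')^n)\le\Gamma+H((Y'')^n|X_1^n)+H((Y'')^n|X_2^n)\le\Gamma+2n\ln2,
\]
and so $nR-o(n)\le n\ln q+\Gamma+2n\ln2$. Adding the two bounds on $nR$ gives $C\le\frac32\ln q+\ln2$. Letting $q\to\infty$ completes the proof.
\end{proof}

The missing direct link plays no role in this example. A noiseless binary link from the source to the destination adds only $\ln 2$ to the bound on $C$.

%----------------------------------------------------
\section{The Gain From Binning}
\subsection{Broadcast Channels}
When the relay inputs are held fixed, the source sees a broadcast channel $p(y_T|x_0)$. For such a channel, Marton's private-message sum rate is
\begin{equation}\label{eq:M}
M=\sup_{p(u_T,x_0)}\Big[H(U_T)-\sum_{k\in T}H(U_k|Y_k)\Big].
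\end{equation}
Let $B$ be the same supremum restricted to independent $U_1,\dots,U_N$, with $p(x_0|u_T)$ arbitrary. In that case the bracket equals $\sum_kI(U_k;Y_k)$.

\begin{thm}\label{thm:bc}
Every discrete memoryless broadcast channel with $N$ receivers satisfies $B\le M\le4h_NB$.
\end{thm}

The proof rests on the following lemma, which is proved in Appendix \ref{app:race}. Its construction is that of \cite[Remark 1]{LE}.

\begin{lem}\label{lem:race}
Fix a distribution $p(z,u,y)$ on finite sets. Let $V=(E_u)_u$ consist of independent $\mathrm{Exp}(1)$ variables, independent of $Z\sim p(z)$. Set $U=\arg\min_uE_u/p(u|Z)$. Given $(Z,V)$, draw $Y$ from $p(y|Z,U)$. Then $(Z,U,Y)\sim p$, and for every $\lambda\in[0,1]$,
\begin{equation}\label{eq:race}
I(V;Y)\ge\lambda\,[H(U|Z)-H(U|Y)]-\ln\big(1+\lambda^2I(U;Y)\big).
\end{equation}
\end{lem}

In particular, if the rate with binning $\delta=I(U;Y)-I(U;Z)$ is positive, then the independent auxiliary $V$ achieves at least $\delta^2/(4I(U;Y))$, however small $\delta$ is.

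\begin{proof}[Proof of Theorem \ref{thm:bc}]
Only the second inequality needs proof. Fix $p(u_T,x_0)$, and let $\sigma$ be a uniformly random permutation of $T$. Define
\[
d_t=\E_\sigma\big[H(U_{\sigma(t)}|U_{\sigma(1)},\dots,U_{\sigma(t-1)})-H(U_{\sigma(t)}|Y_{\sigma(t)})\big].
\]
By the chain rule, $\sum_td_t$ is the bracket in \eqref{eq:M}. By symmetry, and because conditioning reduces entropy, $d_1\ge d_2\ge\dots\ge d_N$. We may assume $d_1>0$. Let $L$ be the last index with $d_L>0$.

\emph{1) Independent auxiliaries.} Fix $s\le L$ and a value of $\sigma$, and let $Q=(U_{\sigma(1)},\dots,U_{\sigma(s-1)})$. Condition on a value of $Q$. For $t=s,\dots,N$ in turn, generate $U_{\sigma(t)}$ by the race of Lemma \ref{lem:race}, using a fresh vector $V_t$ and $Z=(U_{\sigma(s)},\dots,U_{\sigma(t-1)})$. Then draw $X_0$ from $p(x_0|u_T)$. This reproduces the conditional law of $(U_T,X_0)$. The later vectors are independent of $(Z,V_t)$. So, given $(Z,V_t)$, the output $Y_{\sigma(t)}$ has law $p(\cdot|Q,Z,U_{\sigma(t)})$, and the lemma applies.

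The vector $V_t$ acts only through the map $Z\mapsto U_{\sigma(t)}$ that it induces. Replacing $V_t$ by this finite-valued random map does not change its mutual information with $Y_{\sigma(t)}$. These maps are independent. Giving the remaining receivers constant auxiliaries and averaging over $Q$, we obtain
\[
B\ge\sum_{t=s}^LI(V_t;Y_{\sigma(t)}|Q).
\]

\emph{2) Averaging over the order.} Write $U=U_{\sigma(t)}$ and $\tilde Y=Y_{\sigma(t)}$. Take $\lambda_t=d_t/(2d_s)\in(0,\frac12]$. From \eqref{eq:race} and $\ln(1+x)\le x$,
\begin{align*}
I(V_t;\tilde Y|Q)&\ge\lambda_tH(U|Q,Z)-\lambda_t^2H(U|Q)-(\lambda_t-\lambda_t^2)H(U|Q,\tilde Y)\\
&\ge\lambda_t\big[H(U|Q,Z)-H(U|\tilde Y)\big]-\lambda_t^2\big[H(U|Q)-H(U|\tilde Y)\big].
\end{align*}
Averaged over $\sigma$, the first bracket is $d_t$. The second is $d_s$, since $(\sigma(1),\dots,\sigma(s-1),\sigma(t))$ has the same law as $(\sigma(1),\dots,\sigma(s))$. Term $t$ thus contributes at least $d_t^2/(4d_s)$, and
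\begin{equation}\label{eq:tail}
\sum_{t=s}^Ld_t^2\le4B\,d_s\qquad(1\le s\le L).
\end{equation}

\emph{3) Combining the bounds.} By \eqref{eq:tail}, $B>0$. Put $e_t=d_t/(4B)$ and $D_s=\sum_{t=s}^Le_t^2$, so that $D_s\le e_s$. From $e_1^2\le D_1\le e_1$ we get $D_1\le1$. For $s<L$,
\[
D_{s+1}=D_s-e_s^2\le D_s-D_s^2\le\frac{D_s}{1+D_s}.
\]
By induction, $D_s\le1/s$. Hence $\sum_{t\le L}te_t^2=\sum_{s\le L}D_s\le h_N$. The Cauchy--Schwarz inequality now gives
\[
\Big(\sum_{t\le L}e_t\Big)^2\le\Big(\sum_{t\le L}te_t^2\Big)\Big(\sum_{t\le L}\frac1t\Big)\le h_N^2 .
\]
Therefore $\sum_{t\le N}d_t\le\sum_{t\le L}d_t\le4h_NB$.
\end{proof}

\subsection{Relay Networks of Any Topology}
Suppose now that the source bins the private codebooks. It may then correlate each $U_k$ with the other private codewords and with all relay inputs. The admissible distributions become
\begin{equation}\label{eq:lawbin}
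p(w_0^N)\Big[\prod_{k\in T}p(x_k|w_k^N)\Big]p(u_T,x_0|w_0^N,x_T).
\end{equation}
Marton's covering condition charges the relays in $A$ a total binning rate of $\sum_{k\in A}H(U_k|W,X_k)-H(U_A|W,X_T)$. Subtracting this from $a(A)$ leaves
\[
m(A)=H(U_A|W,X_T)-\sum_{k\in A}H(U_k|W,X_k,Y_k).
\]
We therefore define
\begin{equation}\label{eq:bin}
\Rb=\sup_p\min\Big\{J,\ \min_{\emptyset\ne A\subseteq T}\big[g(A)+m(A)+\min_{k\in A}b_k\big]\Big\},
\end{equation}
where $p$ has the form \eqref{eq:lawbin}. Under \eqref{eq:law} we have $m(A)=a(A)$, so $\Rb\ge\Rtv\ge\Rp$.

The definition is deliberately generous to binning. It charges nothing extra at the destination, and it omits the same constraints as \eqref{eq:tv}. We use it as a ceiling for the binned scheme and do not claim that it is always achievable.

\begin{thm}\label{thm:net}
Every discrete memoryless network with $N$ relays satisfies $\Rb\le\kappa_N\Rp$.
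\end{thm}

For $A\subseteq T$, let $M(A)$ and $B(A)$ be the quantities $M$ and $B$ of the broadcast channel $p(y_A|x_0,x_T)$, each maximized over the fixed relay inputs $x_T$. Set $M(\emptyset)=B(\emptyset)=0$. Theorem \ref{thm:bc} gives $M(A)\le4h_NB(A)$. The best independent auxiliaries depend on $A$, whereas one distribution must serve all cuts. The next lemma deals with this.

\begin{lem}\label{lem:cut}
For every distribution $p(w)\big[\prod_kp(x_k|w)\big]p(x_0|w,x_T)$ there is a set $A\subseteq T$ with
\begin{equation}\label{eq:cut}
I(X_0,X_{A^c};Y|W,X_A)+M(A)\le(\kappa_N-1)\Rp .
\end{equation}
\end{lem}

\begin{proof}
The mutual information in \eqref{eq:cut} equals $f(A^c)+I(X_0;Y|W,X_T)$, where $f(S)=I(X_S;Y|W,X_{S^c})$. The second term is at most $\Rp$. To see this, put $W$ in the role of $W_N$, take all other auxiliaries constant, and use only the rate $R_{N+1}$.

Let $\mathcal K$ be the convex hull of the vectors $(I(U_k;Y_k))_{k\in T}$ obtained with fixed relay inputs and independent $U_k$. Fix $v\in\mathcal K$ and $\theta\in(0,1)$, and use $W_N$ to share time between two phases. With probability $\theta$, use the mixture that produces $v$. With probability $1-\theta$, use the given distribution with constant $U_k$. The result has the form \eqref{eq:law}, with $a_k=\theta v_k$ and $g(A)\ge(1-\theta)f(A^c)$. Taking $r=0$ in \eqref{eq:pdf} and using $J\ge g(\emptyset)$, we get
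\[
\Rp\ge\sup_{v\in\mathcal K}\ \min_{A\subseteq T}\big[\theta v(A)+(1-\theta)f(A^c)\big].
\]
The set $\mathcal K$ is convex and bounded. By the minimax theorem, there is a random set $\mathbf A$ such that
\[
\theta\,\E v(\mathbf A)+(1-\theta)\,\E f(\mathbf A^c)\le\Rp\qquad\text{for all }v\in\mathcal K.
\]

Let $A=\{k:\Pr(k\in\mathbf A)\ge\theta\}$. Then $\E v(\mathbf A)\ge\theta v(A)$. Apply \eqref{eq:poly} with $c$ zero on $A$ and large on $A^c$. This gives a vector $z\ge0$, supported on $A^c$, with $z(A^c)=f(A^c)$ and $z(S)\le f(S)$ for all $S$. Hence $\E f(\mathbf A^c)\ge\E z(\mathbf A^c)\ge(1-\theta)f(A^c)$. Taking the supremum over $v$ yields
\[
\theta^2B(A)+(1-\theta)^2f(A^c)\le\Rp .
\]
For $\theta=2\sqrt{h_N}/(1+2\sqrt{h_N})$, this reads $4h_NB(A)+f(A^c)\le(1+2\sqrt{h_N})^2\Rp$. Since $M(A)\le4h_NB(A)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:net}]
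Fix $p$ of the form \eqref{eq:lawbin}, and let $\Delta_k=I(X_0^{k-1};Y_k|X_k^N)$. Choosing $W_k=X_k$ and constant $U_k$ in \eqref{eq:law} recovers the decode-forward rate of \cite{XK}. Thus $\Rp\ge\min\{J,\min_k\Delta_k\}$. If $J\le\Rp$, there is nothing to prove. Otherwise, choose $k$ with $\Delta_k\le\Rp$.

Take $A$ from Lemma \ref{lem:cut}. We bound the term of \eqref{eq:bin} for the nonempty set $A'=A\cup\{k\}$. First,
\[
g(A')\le I(X_0,X_{A^c};Y|W,X_A).
\]
Second, $m(A)\le H(U_A|W,X_T)-\sum_{j\in A}H(U_j|W,X_T,Y_j)\le M(A)$. If $k\notin A$, then $m(A')-m(A)\le I(U_k;Y_k|W,X_T)$. In either case,
\[
m(A')\le M(A)+I(X_0;Y_k|W,X_T).
\]
Third, $X_{k+1}^N$ is independent of $W_0^{k-1}$ given $(X_k,W_k^N)$. Hence $b_k\le I(W_0^{k-1};Y_k|X_k^N,W_k^N)$, and
\begin{align*}
b_k+I(X_0;Y_k|W,X_T)&\le H(Y_k|X_k^N,W_k^N)-H(Y_k|X_k^N,W)+H(Y_k|X_T,W)-H(Y_k|X_0^N)\\
&\le H(Y_k|X_k^N)-H(Y_k|X_0^N)=\Delta_k .
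\end{align*}
Adding these bounds and using \eqref{eq:cut} gives $g(A')+m(A')+b_k\le\kappa_N\Rp$.
\end{proof}

\subsection{Special Networks}
With independent relay inputs, distributed decode-forward \cite{LKK} achieves
\[
\Rd=\sup\min_{A\subseteq T}\Big[I(X_0,X_{A^c};U_A,Y|X_A)-\sum_{k\in A}I(U_k;U_{A\cap[1:k-1]},X_0^N|X_k,Y_k)\Big],
\]
where the supremum is over $\big[\prod_kp(x_k)\big]p(x_0,u_T|x_T)$. The outputs are independent of $U_T$ given $X_0^N$. By the chain rule, the bracket therefore equals
\begin{equation}\label{eq:ddf}
I(X_0,X_{A^c};Y|X_A,U_A)+H(U_A|X_A)-\sum_{k\in A}H(U_k|X_k,Y_k).
\end{equation}

\begin{cor}\label{cor:special}
Suppose that the relays do not hear one another, that is, $p(y_k|x_0^N)=p(y_k|x_0,x_k)$ for all $k\in T$. Then $\Rd\le\kappa_N\Rp$.

Suppose further that each $Y_k$ is a function of $(X_0,X_k)$, and that one of the following holds:
\begin{itemize}
\item $Y$ consists of the outputs of independent channels, one from each of $X_0,\dots,X_N$;
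\item $Y=\sum_{k=0}^NG_kX_k$ for matrices $G_k$ over a finite field, with each input ranging over a vector space.
\end{itemize}
Then $C\le\kappa_N\Rp$.
\end{cor}

\begin{proof}
The first term of \eqref{eq:ddf} is at most $I(X_0,X_{A^c};Y|X_A)$. The rest is at most $H(U_A|X_A)-\sum_{k\in A}H(U_k|X_A,Y_k)$. Given $X_A=x_A$, each $Y_k$ with $k\in A$ is obtained from $X_0$ through $p(y_k|x_0,x_k)$, so this difference is at most $M(A)$. Lemma \ref{lem:cut}, with $W$ constant, gives the first claim.

For the second claim we use the cutset bound $C\le\max_{p(x_0^N)}\min_AI(X_0,X_{A^c};Y_A,Y|X_A)$ \cite{EK}. With deterministic relay outputs, the term for $A$ is at most $H(Y_A|X_A)+I(X_0,X_{A^c};Y|X_A)$. The choice $U_k=Y_k$ shows that $H(Y_A|X_A)\le M(A)$. In both listed cases, a single product distribution maximizes the remaining term for all $A$ at once. It consists of the capacity-achieving inputs in the first case and of uniform inputs in the second. Apply Lemma \ref{lem:cut} to that distribution.
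\end{proof}

Some restriction on the topology is needed here. For even $N$, join the source to the destination by $N/2$ disjoint three-hop paths of noiseless binary links. Then $C=\Rd=(N/2)\ln2$. If $A$ is the second layer of relays, then $g(A)=a(A)=0$, so $\Rtv\le\ln2$.

%----------------------------------------------------
\section{Threshold Relay Networks}
The threshold network has $X_0\in[0:N]$, binary relay inputs, and outputs
\begin{equation}\label{eq:thr}
Y_k=\mathbf 1\{X_0\ge k\}\quad(k\in T),\qquad Y=(X_1,\dots,X_N).
\end{equation}
It meets all the conditions of Corollary \ref{cor:special}. For $N=2$, its first hop is Blackwell's channel.

\begin{thm}\label{thm:thr}
For every $N$, the first hop of \eqref{eq:thr} has $M\ge\ln(N+1)$ and $B\le9$. The network satisfies
\[
\Rp\le\Rtv\le9+\ln2,\qquad \Rb\ge\Rd=C=\ln(N+1).
\]
Hence the factors in Theorems \ref{thm:bc} and \ref{thm:net} and in Corollary \ref{cor:special} are optimal up to an absolute constant.
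\end{thm}

\begin{proof}
\subsection{Correlated Auxiliaries}
Take independent uniform inputs, constant $W$, and $U_k=Y_k$. Then $M\ge H(Y_T)=\ln(N+1)$. The term for $A$ in both \eqref{eq:bin} and \eqref{eq:ddf} is $|A^c|\ln2+H(Y_A)\ge H(Y_T)$. Also $J=N\ln2\ge\ln(N+1)$. So $\Rb$ and $\Rd$ are at least $\ln(N+1)$. Since the source has only $N+1$ input symbols, $\Rd\le C\le\ln(N+1)$.

\subsection{Independent Auxiliaries}
Let $U_1,\dots,U_N$ be independent, and let $X_0$ depend on them in any way. Let $\nu\in[0:N]$ be a median of $X_0$. Put $\chi_k=Y_k$ for $k>\nu$ and $\chi_k=1-Y_k$ for $k\le\nu$. Then $\pi_k=\Pr(\chi_k=1)\le\frac12$. We discard the indices with $\pi_k=0$, since they contribute nothing. Define
\[
\rho_k=\frac{\pi_k}{1-\pi_k}\in(0,1],\qquad \eta_k=\frac{p(U_k|\chi_k=1)}{p(U_k)}-1,\qquad \xi_k=\ln(1+\eta_k)+\rho_k\eta_k .
\]
Then $p(U_k|\chi_k=0)/p(U_k)=1-\rho_k\eta_k$. It follows that $-1\le\eta_k\le1/\rho_k$ and $\E\eta_k=0$. We allow $\xi_k=-\infty$, with the convention $0\cdot(-\infty)=0$. Using $\ln(1-x)\le-x$ and then $\E\eta_k=0$,
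\begin{equation}\label{eq:xi}
I(U_k;Y_k)=\E\big[\chi_k\ln(1+\eta_k)+(1-\chi_k)\ln(1-\rho_k\eta_k)\big]\le\E[\chi_k\xi_k].
\end{equation}

Next we bound an exponential moment of $\xi_k$. For $0<\rho\le1$ and $-1<\eta\le1/\rho$, let
\[
\psi(\eta)=6\ln\Big(1+\frac{(1+\rho)\eta}{6}\Big)-\ln(1+\eta)-\rho\eta,\qquad
\psi'(\eta)=\frac{\eta\,[\,6-(1+\rho)(1+\rho+\rho\eta)\,]}{(1+\eta)\,(6+(1+\rho)\eta)} .
\]
The square bracket is nonnegative, because $1+\rho\le2$ and $1+\rho+\rho\eta\le3$. Thus $\psi(\eta)\ge\psi(0)=0$. This gives $e^{\xi_k/6}\le1+(1+\rho_k)\eta_k/6$, which also holds when $\eta_k=-1$. Therefore
\begin{equation}\label{eq:mgf}
\E e^{\xi_k/6}\le1 .
\end{equation}

The set $\{k:\chi_k=1\}$ is the interval $(\nu,X_0]$ if $X_0\ge\nu$, and the interval $(X_0,\nu]$ otherwise. Hence $\sum_k\chi_k\xi_k\le\max\{\Xi_+,\Xi_-\}$, where
\[
\Xi_+=\max_{x\ge\nu}\sum_{\nu<k\le x}\xi_k,\qquad \Xi_-=\max_{x\le\nu}\sum_{x<k\le\nu}\xi_k .
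\]
Each $\xi_k$ is a function of $U_k$ alone, so the $\xi_k$ are independent, and so are $\Xi_+$ and $\Xi_-$. By \eqref{eq:mgf}, the partial products of $e^{\xi_k/6}$, taken outward from $\nu$ in either direction, form a nonnegative supermartingale starting at $1$. Ville's maximal inequality gives $\Pr(\Xi_\pm>x)\le e^{-x/6}$ for $x\ge0$. With \eqref{eq:xi}, we conclude that
\[
\sum_kI(U_k;Y_k)\le\int_0^\infty\big[1-(1-e^{-x/6})^2\big]\,dx=9 .
\]
Thus $B\le9$.

Finally, take any distribution \eqref{eq:law} and the set $A=T$ in \eqref{eq:tv}. Here $g(T)=0$ and $b_k\le H(Y_k)\le\ln2$. The pairs $(U_k,X_k)$ are independent given $W$, so $a(T)\le\sum_kI(U_k,X_k;Y_k|W)\le9$. Hence $\Rtv\le9+\ln2$.
\end{proof}

The constant bound in Theorem \ref{thm:thr} concerns the single-letter rate, and it fails already for two letters. Treat two uses of \eqref{eq:thr} as one, with $N\ge2$, uniform relay inputs and independent $U_k\sim\mathrm{Bernoulli}(1/N)$. The source sends $(k-1,k)$ if $k$ is the only index with $U_k=1$, and sends $(0,0)$ if there is no such $k$. Relay $k$ then sees $(0,1)$ with probability at least $1/(eN)$, and this output reveals that $U_k=1$. So $a_k\ge(\ln N)/(eN)$, and the rate is at least $(\ln N)/(2e)$ per use. Thus the two-letter version of \eqref{eq:pdf} can exceed the one-letter version by an unbounded factor.

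%----------------------------------------------------
\section{Conclusion}
We have determined how far the single-letter rate of partial decode-forward with one common part and independent private parts can be improved by binning. The compact expression of \cite{TV} must first be corrected, by a factor of up to $4/3$. Over the corrected rate, the worst-case gain from binning is $\Theta(\log N)$. For the deterministic-relay networks of Corollary \ref{cor:special}, this is also the worst-case gain from any code whatsoever.

Three questions remain open. The first is the constant in front of $\ln N$. The second is the worst-case gain over the two-letter rate. The third is whether Theorem \ref{thm:bc} holds, up to a constant, with the sum capacity of a noisy broadcast channel in place of $M$. This does not follow from our proof, since Marton's inner bound is not always tight \cite{HLL}.

\appendices
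\section{Error analysis at relay $k$}\label{app:relay}
The codebooks and relay decoders are those of \cite{TV}. Use $\beta$ blocks of length $n$. Message $j\in[1:\beta-N]$ has parts $m_{0,j},\dots,m_{N+1,j}$. Parts with any other block index equal $1$. The codebook of block $j$ is drawn independently according to \eqref{eq:law}, as follows.
\begin{itemize}
\item For $k=N,\dots,0$, the codeword $w_k$ carries $m_{0,j-k}$ and is superimposed on $w_{k+1},\dots,w_N$.
\item For $k\in T$, the codeword $x_k$ carries $m_{k,j-k}$ and is superimposed on $w_k,\dots,w_N$.
\item For $k\in T$, the codeword $u_k$ carries $m_{k,j}$ and is superimposed on $w_0,\dots,w_N$ and $x_k$.
\item The codeword $x_0$ carries $m_{N+1,j}$ and is superimposed on all the others.
\end{itemize}
It suffices to bound each decoding error in the system where all transmitted codewords and all earlier decisions are correct. In that system the blocks are independent given the messages, and the true indices pass every typicality test with probability tending to $1$. We suppress the terms in the exponents that vanish with the typicality parameter.

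Relay $k$ decodes $(m_{0,j},m_{k,j})$ at the end of block $j+k-1$, and first needs them in block $j+k$. In block $j+i$, where $0\le i\le k-1$, it already knows $x_k$ and $w_{i+1},\dots,w_N$. It tests the joint typicality of $(u_k,w_0,\dots,w_N,x_k,y_k)$ in block $j$. It also tests $(w_i,\dots,w_N,x_k,y_k)$ in block $j+i$ for each $1\le i\le k-1$.

By the joint typicality lemma \cite{EK}, a candidate with only $m_{k,j}$ wrong passes with probability at most $e^{-na_k}$. For a candidate with $m_{0,j}$ wrong, the exponents of the $k$ tests add up to
\[
I(U_k,W_0;Y_k|X_k,W_1^N)+\sum_{i=1}^{k-1}I(W_i;Y_k|X_k,W_{i+1}^N)=a_k+b_k .
\]
The union bound gives the conditions \eqref{eq:relay}.

\section{Error analysis at the destination}\label{app:dest}
The destination decodes backward \cite{WM}, for $j=\beta,\dots,1$. On reaching block $j$, it knows $m_{0,i}$ for $i>j-N$, and $m_{k,i}$ for $i>j-k$ and $k\in T$. The unknown indices in this block are $m_{0,j-N}$, $(m_{k,j-k})_{k\in T}$ and $m_{N+1,j}$. It tests all codewords of the block for joint typicality with its output.

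If $m_{0,j-N}$ is wrong, then the candidate codewords are independent of the output, and the exponent is $J$. Otherwise, let $A$ be the set of relays $k$ whose index $m_{k,j-k}$ is correct. The candidate shares $(w_0^N,x_A,u_A)$ with the true codewords. Given these, its other codewords follow the conditional law from \eqref{eq:law} and are independent of the output. The exponent is then $g(A)$, and there are at most $\exp(n(R_{N+1}+\sum_{k\in A^c}R_k))$ such candidates. The union bound gives \eqref{eq:dest}.

Given nonnegative rates that satisfy \eqref{eq:relay} and \eqref{eq:dest}, multiply them by $1-\epsilon$. Each condition then either holds strictly or involves only zero rates, in which case it has no wrong candidates. Letting $n\to\infty$, then $\beta\to\infty$ and $\epsilon\to0$, shows that the total rate is achievable.

\section{Proof of Lemma \ref{lem:race}}\label{app:race}
For nonnegative weights $\mu$ with positive total $|\mu|$, let $\tau_\mu=\min_uE_u/\mu(u)$. Then $\tau_\mu$ is exponential with rate $|\mu|$, and the minimizer has law $\mu/|\mu|$. In particular, $(Z,U,Y)$ has the prescribed law. Write $p$ for the marginal law of $U$ and $q_y$ for its law given $Y=y$. Define
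\[
\ell(V,y)=\ln\tau_p-\ln\tau_{q_y}.
\]
Let $\bar Y$ be a copy of $Y$ that is independent of $V$. The Donsker--Varadhan inequality gives
\begin{equation}\label{eq:dv}
I(V;Y)\ge\lambda\,\E\ell(V,Y)-\ln\E e^{\lambda\ell(V,\bar Y)} .
\end{equation}

For the first term, the definition of $U$ gives
\[
\tau_{q_Y}\le\frac{E_U}{p(U|Y)}=\tau_{p(\cdot|Z)}\,\frac{p(U|Z)}{p(U|Y)} .
\]
Both $\tau_p$ and $\tau_{p(\cdot|Z)}$ are $\mathrm{Exp}(1)$, so their logarithms have the same finite mean. Hence $\E\ell(V,Y)\ge H(U|Z)-H(U|Y)$.

For the second term, fix $y$ and write $q=q_y$ and $\ell=\ell(V,y)$. Then $\E\ell=0$. For $t\ge0$, let
\[
F_+(t)=\sum_{u:\,q(u)>e^tp(u)}q(u),\qquad F_-(t)=\sum_{u:\,p(u)>e^tq(u)}p(u).
\]
Consider the weights $\mu=\max\{q,e^tp\}$. They satisfy $|\mu|\ge e^t$ and $\tau_\mu=\min\{\tau_q,e^{-t}\tau_p\}$. If $\ell>t$, then $\tau_\mu<e^{-t}\tau_p$, so the minimizer $u$ for $\mu$ has $q(u)>e^tp(u)$. Therefore $\Pr(\ell>t)\le e^{-t}F_+(t)$. Exchanging $p$ and $q$ gives $\Pr(\ell<-t)\le e^{-t}F_-(t)$.

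For $\lambda\in[0,1]$, we have $e^{\lambda t}-1\le\lambda(e^t-1)$ and $1-e^{-\lambda t}\le\lambda t$. Thus
\begin{align*}
\E e^{\lambda\ell}-1&=\E\big[e^{\lambda\ell}-1-\lambda\ell\big]\\
&=\lambda\int_0^\infty\big[(e^{\lambda t}-1)\Pr(\ell>t)+(1-e^{-\lambda t})\Pr(\ell<-t)\big]\,dt\\
&\le\lambda^2\int_0^\infty\big[(1-e^{-t})F_+(t)+te^{-t}F_-(t)\big]\,dt .
\end{align*}
A symbol $u$ with $q(u)>p(u)$ contributes $q(u)\int_0^{\ln(q(u)/p(u))}(1-e^{-t})\,dt$ to the last integral. A symbol with $q(u)<p(u)$ contributes $p(u)\int_0^{\ln(p(u)/q(u))}te^{-t}\,dt$. Both expressions equal $q(u)\ln\frac{q(u)}{p(u)}-q(u)+p(u)$, so the integral is $D(q\|p)$. Averaging over $y$ gives $\E e^{\lambda\ell(V,\bar Y)}\le1+\lambda^2I(U;Y)$. Substituting both estimates into \eqref{eq:dv} proves \eqref{eq:race}. \qed

\end{document}
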